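\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{def-theorem}[theorem]{Definition and Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Fluid limits of Dunkl processes with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F17; Secondary 60F05, 60J25, 33C52, 20F55}
\keywords{Dunkl processes with drift, Dunkl kernel, fluid limits, piecewise deterministic Markov processes, reflection length, central limit theorems.}

\begin{document}

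\begin{abstract}
A Brownian motion with drift $\lambda$ and start in $nx$ follows the line $x+t\lambda$ when space and time are divided by $n\to\infty$. A Dunkl process with drift $\lambda$ has the same expectation. We show that, for a fixed multiplicity $k>0$, it follows this line only if $x$ and $\lambda$ lie in a common closed Weyl chamber, and we determine its limit for all root systems and all $x,\lambda$. The limit is a random broken line which reaches a chamber containing $\lambda$ with the least possible number of reflections, each jump being weighted by the inverse square of its length. Its jump rates are explicit rational functions. At fixed times we prove a central limit theorem around this random limit. We also treat multiplicities $\kappa_nk$ with $0<\kappa_n=o(n)$. The limit remains the same as long as $\log\kappa_n=o(n)$, and we find the exact condition on $\kappa_n$ under which the straight line returns.
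\end{abstract}

\maketitle

\section{Introduction}

If $(X^n_t)_{t\ge0}$ is a Brownian motion on $\R^N$ with drift $\lambda$ and start in $nx$, then the rescaled processes
\begin{equation}\label{scaling}
Z^n_t:=X^n_{nt}/n\qquad(t\ge0)
\end{equation}
tend to the line $x+t\lambda$. Voit \cite{V1} introduced Dunkl processes with drift $\lambda$. They depend on a root system and a multiplicity $k$, they jump by reflections of the Weyl group $W$, and for $k=0$ they are Brownian motions with drift. He showed that $X_t-t\lambda$ is a martingale for every $k$. Hence \eqref{scaling} has expectation $x+t\lambda$ for these processes too, and it is natural to ask which paths they follow on this scale.

The answer differs from the Brownian one already for $N=1$. Let $k>0$ and $x<0<\lambda$. Then $Z^n$ converges in distribution to
\begin{equation}\label{rank-one}
Z_t=\begin{cases}-(|x|+t\lambda)&\text{for } t<\tau,\\ \phantom{-(}|x|+t\lambda&\text{for } t\ge\tau,\end{cases}
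\qquad\text{where}\qquad P(\tau>t)=\frac{|x|}{|x|+t\lambda}.
\end{equation}
The particle first runs against its drift and then jumps once, at a random time with infinite mean. The limit does not depend on $k$, so it does not approach the Brownian limit for $k\to0$.

We solve this problem for every root system, every $k>0$, and all $x,\lambda\in\R^N$, including points on the walls. Let $m$ be the least number of reflections which move $x$ into a closed chamber containing $\lambda$. By Theorem \ref{main-fixed}, $Z^n$ tends to a process which moves with velocities in the orbit $W\lambda$, is reflected exactly $m$ times, and ends with velocity $\lambda$. The reflections, their times $t_1<\dots<t_m$, and for singular $x$ possibly also the initial velocity, are random. Their joint law is proportional to
\[
\prod_{j=1}^m\frac{k(\alpha_j)\,dt_j}{\|Z_{t_j}-Z_{t_j-}\|^2},
\]
where $\alpha_j$ is the root of the $j$-th jump. For the symmetric group and regular $x,\lambda$, the particles thus sort themselves according to their drifts by a random shortest sequence of transpositions. The normalizing constant is a sum of iterated integrals, and we show that it equals an explicit rational function. This gives formulas for the jump rates and for the distribution of the time of the last jump.

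The closest earlier result is in \cite{V2}. Theorem 1.5 there states that $\sqrt n(Z^n_1-x-\lambda)$ is asymptotically standard normal if $x,\lambda$ lie in the same open chamber and $\|x-\lambda\|$ is less than the larger of their distances from the walls. Example 2.5 there shows that this fails for $N=1$ and $x\lambda<0$, without identifying a limit. The reason for the failure is that the centering has to be random. With this centering, Theorem \ref{clt} gives a central limit theorem (CLT) in total variation for all $x$ and $\lambda$. The asymptotic jump rate $\lambda/|x|$ behind \eqref{rank-one} was computed in Section 5 of \cite{V1}. For the jumps of Dunkl processes without drift see \cite{Ch, An}.

To resolve the discontinuity at $k=0$, we also allow multiplicities $n\eps_nk$ with an arbitrary positive sequence $\eps_n\to0$ (Theorem \ref{main-varying}). If $\eps_n=e^{-cn+o(n)}$, then the initial velocity $v\in W\lambda$ maximizes $\ip xv$ minus $c$ times the number of reflections needed to turn $v$ into $\lambda$. The jumps therefore disappear in finitely many steps as $c$ grows. Multiplicities of order $n$ belong to the freezing regime of \cite{AnV, RiV} and are not treated here.

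The proofs require exact asymptotics for quotients of Dunkl kernels whose arguments lie in different chambers or on walls. R\"osler and de Jeu \cite{RdJ} found the asymptotics for real arguments in one open chamber. Sequences of reflections between chambers enter the heat kernel bounds of Dziuba\'nski and Hejna \cite{DH}; see also \cite{AT} for optimal bounds in the dihedral case and \cite{La} for uniform bounds. We do not use these results. Like \cite{dJ, RdJ, JJLW}, we start from the differential equation of the kernel along rays, and we turn it into a recursion by a convexity argument.

Section 2 collects facts on Dunkl kernels and Dunkl processes with drift. In Section 3 we construct the limit processes and derive the rational formulas. Section 4 contains the asymptotics of the kernel, and Section 5 the limit theorems. Examples follow in Section 6.

\section{Basics on Dunkl processes with drift}

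Let $R\subset\R^N$ be a reduced root system, not necessarily crystallographic, with positive subsystem $R_+$ and Weyl group $W$. We normalize $\|\alpha\|^2=2$, so that $\sigma_\alpha x=x-\ip\alpha x\alpha$. A point is regular if it lies on no wall $\alpha^\perp$. Let $k:R\to\,]0,\infty[$ be $W$-invariant. (If $k$ vanishes on some roots, one removes them from $R$.) Put
\[
\gamma:=\sum_{\alpha\in R_+}k(\alpha),\qquad w_k(x):=\prod_{\alpha\in R_+}|\ip\alpha x|^{2k(\alpha)},\qquad c_k^{-1}:=\int_{\R^N}e^{-\|y\|^2/2}w_k(y)\,dy .
\]
We fix a drift $\lambda\in\R^N$ and write
\[
O:=W\lambda,\qquad h(x):=\max_{v\in O}\ip xv .
\]
The maximum is attained precisely at those $v\in O$ which lie in a common closed chamber with $x$, and the stabilizer of $x$ permutes these points transitively; cf.~\cite[Section 1.12]{H}.

The Dunkl kernel $E_k(\,\cdot\,,y)$ is the analytic solution of
\begin{equation}\label{eigen}
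\nabla_xE_k(x,y)+\sum_{\alpha\in R_+}k(\alpha)\frac{E_k(x,y)-E_k(\sigma_\alpha x,y)}{\ip\alpha x}\,\alpha=E_k(x,y)\,y,\qquad E_k(0,y)=1 .
\end{equation}
It is symmetric, with $E_k(tx,y)=E_k(x,ty)$ and $E_k(gx,gy)=E_k(x,y)$ for $g\in W$. By \cite{R}, $E_k(\,\cdot\,,y)$ is the Laplace transform of a probability measure on the convex hull of $Wy$. In particular, $\log E_k(\,\cdot\,,y)$ is convex and $|\log E_k(x,y)|\le\|x\|\|y\|$.

\begin{lemma}\label{kernel-basic}
Let $x\in\R^N$, $\mu\in O$, and $0<\theta\le1$. Then:
\begin{enumerate}
\item[\rm(1)] $\displaystyle\sum_{\alpha\in R_+}k(\alpha)\frac{E_k(x,\sigma_\alpha\mu)}{E_k(x,\mu)}=\ip x{\nabla_x\log E_k(x,\mu)}-\ip x\mu+\gamma$.
\item[\rm(2)] $\log E_k(x,\mu)\le\ip x{\nabla_x\log E_k(x,\mu)}\le h(x)$.
\item[\rm(3)] $\log E_k(x,\mu)\ge\ip x\mu+\gamma\log\theta-2\theta\|x\|\|\mu\|$.
\item[\rm(4)] $\displaystyle\log E_k(x,\mu)\ge h(x)+\gamma\log\theta-2\theta\|x\|\|\mu\|-|W|\log\frac{2\|x\|\|\mu\|+\gamma}{\min k}$.
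\end{enumerate}
\end{lemma}

\begin{proof}
For (1) take the scalar product of \eqref{eigen} with $x$. The first inequality in (2) follows from convexity and $E_k(0,\mu)=1$. The second holds because $\nabla_x\log E_k(x,\mu)$ lies in the convex hull of $O$. By (1), the function $t\mapsto t^\gamma e^{-t\ip x\mu}E_k(tx,\mu)$ is increasing, and a comparison of $t=1$ with $t=\theta$ gives (3). By (1) and (2), each quotient $E_k(x,\sigma_\alpha\nu)/E_k(x,\nu)$ with $\nu\in O$ is at most $(2\|x\|\|\mu\|+\gamma)/\min k$. We now pass from $\mu$ to a maximizer $v$ of $\ip x\cdot$ by at most $|W|$ reflections and apply (3) to $v$. This gives (4).
\end{proof}

By \cite[Theorem 3.4(1)]{V1}, the Dunkl process with drift $\lambda$ is the Feller process with right continuous paths with left limits and with transition densities
\begin{equation}\label{density}
p^\lambda_t(x,y)=\frac{c_k\,e^{-t\|\lambda\|^2/2}}{t^{\gamma+N/2}}\,e^{-(\|x\|^2+\|y\|^2)/(2t)}\,\frac{E_k(x/t,y)\,E_k(y,\lambda)}{E_k(x,\lambda)}\,w_k(y).
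\end{equation}
If we eliminate $\nabla_xE_k$ from the generator given there by means of \eqref{eigen}, it takes the form
\begin{equation}\label{generator}
\frac12\Delta f(x)+\partial_\lambda f(x)+\sum_{\alpha\in R_+}k(\alpha)\frac{E_k(\sigma_\alpha x,\lambda)}{E_k(x,\lambda)}\,\mathcal D_\alpha f(x),
\end{equation}
where
\[
\mathcal D_\alpha f(x):=\frac{f(\sigma_\alpha x)-f(x)+\ip\alpha x\partial_\alpha f(x)}{\ip\alpha x^2}.
\]
By Taylor's formula, $\mathcal D_\alpha f$ is bounded and continuous for $f\in C_c^2(\R^N)$.

\begin{lemma}\label{variance}
Let $(X_t)_{t\ge0}$ be a Dunkl process with drift $\lambda$ and start in $x$. Then $X_t-x-t\lambda$ is a martingale with
\[
\mathbb E\|X_t-x-t\lambda\|^2\le t\bigl(N+2\gamma+2h(x)-2\ip x\lambda\bigr).
\]
\end{lemma}

\begin{proof}
The martingale property is \cite[Theorem 5.1]{V1}. As $p_s^\lambda(sz,\cdot)$ has integral $1$,
\[
c_k\int_{\R^N} e^{-\|y\|^2/(2s)}E_k(z,y)E_k(y,\lambda)w_k(y)\,dy=s^{\gamma+N/2}e^{s(\|z\|^2+\|\lambda\|^2)/2}E_k(sz,\lambda).
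\]
Taking the logarithmic derivative in $s$ at $s=t$, $z=x/t$, we get
\[
\mathbb E\|X_t\|^2=\|x\|^2+t^2\|\lambda\|^2+(N+2\gamma)t+2t\ip x{\nabla_x\log E_k(x,\lambda)}.
\]
Now subtract $\|x+t\lambda\|^2$ and use Lemma \ref{kernel-basic}(2).
\end{proof}

\section{The limit processes: Motivation and definition}

Without drift, the process \eqref{scaling} jumps from $z$ to $\sigma_\alpha z$ at the small rate $k(\alpha)/(n\ip\alpha z^2)$. The drift acts like a conditioning on the final velocity. One may therefore expect a path with as few jumps as possible, each with weight $k(\alpha)/\ip\alpha z^2$. We now construct these random paths.

We regard $O$ as a graph in which two different points are adjacent if a reflection $\sigma_\alpha$ exchanges them. The edge determines $\alpha\in R_+$. Let $\ell(v,\mu)$ be the graph distance. It is $W$-invariant, so $\ell(\sigma_\alpha v,\mu)=\ell(v,\sigma_\alpha\mu)$. Put
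\[
A(v,\mu):=\{\alpha\in R_+:\ \ell(v,\sigma_\alpha\mu)=\ell(v,\mu)-1\}.
\]
For a geodesic $v=v_0,v_1,\dots,v_m=\mu$ we always denote the roots of its edges by $\alpha_1,\dots,\alpha_m$ and put $g_j:=\sigma_{\alpha_j}\cdots\sigma_{\alpha_1}$, $g_0:=\mathrm{id}$, so that $v_j=g_jv$. Consider the rational functions of $x$ given by
\begin{equation}\label{def-a}
a(x,v,\mu):=\sum_{\substack{\text{geodesics}\\ \text{from $v$ to $\mu$}}}\ \prod_{j=1}^m\frac{k(\alpha_j)}{\ip x{v-v_j}},\qquad a(x,v,v)=1 .
\end{equation}
They satisfy $a(gx,gv,g\mu)=a(x,v,\mu)$ for $g\in W$. Splitting off the last edge gives
\begin{equation}\label{recursion}
\ip x{v-\mu}\,a(x,v,\mu)=\sum_{\alpha\in A(v,\mu)}k(\alpha)\,a(x,v,\sigma_\alpha\mu).
\end{equation}
The construction rests on two further identities.

\begin{lemma}\label{identities}
For $v,\mu\in O$, and with $\partial_v$ acting on $x$,
\begin{align}
a(x,v,\mu)\,(v-\mu)&=\sum_{\alpha\in A(v,\mu)}\frac{k(\alpha)}{\ip\alpha x}\,a(x,v,\sigma_\alpha\mu)\,\alpha,\label{vector}\\
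-\partial_va(x,v,\mu)&=\sum_{\alpha\in A(v,\mu)}\frac{k(\alpha)}{\ip\alpha x^2}\,a(x,v,\sigma_\alpha\mu).\label{transport}
\end{align}
\end{lemma}

\begin{proof}
Fix $v$ and grade the functions on $O$ by the level $\ell(v,\cdot)$. The operator $P_\alpha f(\mu):=f(\sigma_\alpha\mu)$ changes the level by at most one. Its raising part is $S_\alpha f(\mu)=\mathbf 1_{\{\alpha\in A(v,\mu)\}}f(\sigma_\alpha\mu)$. As $k$ is $W$-invariant, $\sum_{\beta\in R_+}k(\beta)P_\beta$ commutes with $P_\alpha$. Comparing the parts which raise the level by two, we see that $S:=\sum_{\beta\in R_+}k(\beta)S_\beta$ commutes with $S_\alpha$. If $D_\xi$ is multiplication by $\ip\xi\mu$, then $[D_\xi,S_\alpha]=\ip\alpha\xi D_\alpha S_\alpha$.

It suffices to consider regular $x$ with $\ip x{v-\mu}\ne0$ for all $\mu\ne v$. Put
\[
Q:=D_x+S-\ip xv,\qquad Q_\xi:=D_\xi+\sum_{\alpha\in R_+}k(\alpha)\frac{\ip\alpha\xi}{\ip\alpha x}S_\alpha,\qquad M:=\sum_{\alpha\in R_+}\frac{k(\alpha)}{\ip\alpha x^2}S_\alpha .
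\]
As $Q$ is triangular, an element of its kernel is determined by its value at $v$. By \eqref{recursion}, this kernel is spanned by $a:=a(x,v,\cdot)$. The commutation rules give
\[
[Q,Q_\xi]=\sum_{\alpha\in R_+}k(\alpha)\Bigl(\frac{\ip\alpha\xi}{\ip\alpha x}[D_x,S_\alpha]-[D_\xi,S_\alpha]\Bigr)=0 .
\]
Hence $Q_\xi a$ is a multiple of $a$, and evaluation at $v$ shows that $Q_\xi a=\ip\xi va$. This is \eqref{vector}.

Differentiation of $Qa=0$ gives $(Q\partial_va)(\mu)=\ip v{v-\mu}a(\mu)$. On the other hand, by \eqref{vector},
\[
(QMa)(\mu)=([D_x,M]a)(\mu)=\sum_{\alpha\in R_+}k(\alpha)\frac{\ip\alpha\mu}{\ip\alpha x}S_\alpha a(\mu)=\ip\mu{v-\mu}a(\mu).
\]
As $\|v\|=\|\mu\|$, the function $\partial_va+Ma$ lies in the kernel of $Q$. It vanishes at $v$, and \eqref{transport} follows.
\end{proof}

The $Q_\xi$ are graded versions of the Gaudin operators of $W$; see \cite{BR}. For cycles in the symmetric group, recursions of the type \eqref{vector} occur in the work \cite{EO} on the two-matrix model.

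From now on we omit the last argument if it is $\lambda$, and write $\ell(v)$, $A(v)$, $a(x,v)$. Thus $a(x,v,\sigma_\alpha\lambda)=a(\sigma_\alpha x,\sigma_\alpha v)$. We call a pair $(x,v)\in\R^N\times O$ \emph{admissible} if $\ip x{v-v_j}>0$ for all geodesics from $v$ to $\lambda$ and all $j\ge1$. In this case $0<a(x,v)<\infty$. The pair $(x,\lambda)$ is always admissible.

\begin{lemma}\label{admissible}
Let $(x,v)$ be admissible, $t\ge0$, and $\alpha\in A(v)$. Then $(x+tv,v)$ and $(\sigma_\alpha x,\sigma_\alpha v)$ are admissible, and $\ip\alpha x\ip\alpha v>0$.
\end{lemma}

\begin{proof}
The first claim follows from $\ip v{v-v_j}=\|v-v_j\|^2/2$. For the second, $\sigma_\alpha$ maps a geodesic from $\sigma_\alpha v$ to $\lambda$ onto a geodesic from $v$ to $\sigma_\alpha\lambda$, which extends to a geodesic from $v$ to $\lambda$. Finally, $\ip\alpha x\ip\alpha v=\ip x{v-\sigma_\alpha v}>0$.
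\end{proof}

\begin{def-theorem}\label{def-limit}
Let $(x,v)$ be admissible and $m:=\ell(v)$. With a geodesic from $v$ to $\lambda$ and times $0=t_0<t_1<\dots<t_m<t_{m+1}=\infty$ we associate the broken line
\[
Z_t:=g_j(x+tv)\qquad(t_j\le t<t_{j+1}).
\]
Then
\begin{equation}\label{weights}
\frac1{a(x,v)}\prod_{j=1}^m\frac{k(\alpha_j)\,dt_j}{\ip{\alpha_j}{g_j(x+t_jv)}^2}
\end{equation}
is a probability measure on the set of all geodesics and times. We denote the resulting law of $Z$ by $\mathsf P_{x,v}$. Under this law, the position and the velocity form a Markov process on the admissible pairs, which jumps from $(z,u)$ to $(\sigma_\alpha z,\sigma_\alpha u)$ with rate
\begin{equation}\label{rates}
r_\alpha(z,u):=\frac{k(\alpha)}{\ip\alpha z^2}\cdot\frac{a(\sigma_\alpha z,\sigma_\alpha u)}{a(z,u)}\qquad(\alpha\in A(u)).
\end{equation}
The probability of no jump in $[0,t]$ is $a(x+tv,v)/a(x,v)$, and
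\begin{equation}\label{balance}
u=\lambda+\sum_{\alpha\in A(u)}r_\alpha(z,u)\ip\alpha z\,\alpha .
\end{equation}
\end{def-theorem}

\begin{proof}
By Lemma \ref{admissible}, the Markov process with linear motion and rates \eqref{rates} is well defined. By \eqref{transport}, its total jump rate at $(x+tv,v)$ is $-\frac d{dt}\log a(x+tv,v)$. So it has no jump in $[0,t]$ with probability $a(x+tv,v)/a(x,v)$, and for $m\ge1$ this tends to $0$ as $t\to\infty$. The first jump occurs at time $t$ with root $\alpha$ with density
\[
\frac{k(\alpha)}{\ip\alpha{x+tv}^2}\cdot\frac{a(\sigma_\alpha(x+tv),\sigma_\alpha v)}{a(x,v)} .
\]
Each jump lowers $\ell$ by one, so there are exactly $m$ jumps. The product of the $m$ successive densities telescopes to \eqref{weights}. Finally, \eqref{balance} is \eqref{vector}.
\end{proof}

The first and the last jump time also have a rational joint distribution function.

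\begin{proposition}\label{first-last}
Let $(x,v)$ be admissible with $m=\ell(v)\ge1$. For $0\le s<t$,
\begin{equation}\label{last-jump}
\mathsf P_{x,v}(s<t_1,\ t_m\le t)=\frac1{a(x,v)}\sum_{\substack{\text{\rm geodesics}\\ \text{\rm from $v$ to $\lambda$}}}\ \prod_{j=1}^m\frac{(t-s)\,k(\alpha_j)}{\ip{x+sv}{(\mathrm{id}-g_j)(x+tv)}} .
\end{equation}
\end{proposition}

\begin{proof}
Put $p:=x+sv$, $y:=x+tv$, and substitute $t_j=(s+t\tau_j)/(1+\tau_j)$. Then
\[
\frac{dt_j}{\ip{\alpha_j}{g_j(x+t_jv)}^2}=\frac{(t-s)\,d\tau_j}{\ip{\alpha_j}{g_j(p+\tau_jy)}^2}.
\]
We group the geodesics according to $g:=g_m$. Each group consists of all shortest factorizations of $g$ into reflections. It suffices to show that, with sums over one group,
\[
\sum\int_{0<\tau_1<\dots<\tau_m}\prod_{j=1}^m\frac{k(\alpha_j)\,d\tau_j}{\ip{\alpha_j}{g_j(p+\tau_jy)}^2}=\sum\prod_{j=1}^m\frac{k(\alpha_j)}{\ip p{y-g_jy}} .
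\]
Here $\ip p{y-g_jy}=\|p-g_jp\|^2/2+(t-s)\ip p{v-v_j}>0$. For regular $y$, the identity says that \eqref{weights} has mass $1$ for the drift $gy$ and the admissible pair $(p,y)$. For singular $y$ we keep $p$ fixed and approximate $y$ by regular points. Dominated convergence applies, as $\ip{\alpha_j}{g_jp}\ip{\alpha_j}{g_jy}>0$ by Lemma \ref{admissible}.
\end{proof}

\section{Asymptotics for quotients of Dunkl kernels}

We now consider the multiplicities
\begin{equation}\label{kn}
k_n:=n\eps_nk\qquad\text{with}\qquad\eps_n>0,\quad\eps_n\to0,
\end{equation}
and write $E_n:=E_{k_n}$ and $\gamma_n:=n\eps_n\gamma$. In this section we assume that
\[
c:=\lim_{n\to\infty}n^{-1}\log(1/\eps_n)\in[0,\infty[
\]
exists. A fixed multiplicity corresponds to $\eps_n=1/n$ and $c=0$. Put
\[
\phi(z):=\max_{v\in O}\bigl(\ip zv-c\,\ell(v)\bigr),
\]
and let $B(z)$ be the set of maximizers. For $c>0$ put $V(z):=B(z)$. For $c=0$ let $V(z)$ consist of those $v\in B(z)$ for which $\ell(v)$ is minimal. Let $U$ be the open set of all $z$ for which $B(z)$ has a single element $v(z)$. This element is locally constant on $U$.

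\begin{lemma}\label{geometry}
Let $z\in\R^N$ and $v\in V(z)$.
\begin{enumerate}
\item[\rm(1)] The pair $(z,v)$ is admissible, and $B(z+tv)=\{v\}$ for $t>0$.
\item[\rm(2)] Let $z\in U$. If $\alpha\in A(v)$, then $B(\sigma_\alpha z)=\{\sigma_\alpha v\}$. If $\alpha\in R_+\setminus A(v)$ and $c>0$, then $\phi(\sigma_\alpha z)<\phi(z)+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a geodesic from $v$ to $\lambda$ we have $\ip z{v-v_j}\ge cj$. For $c=0$ and $j\ge1$, equality would contradict the minimality of $\ell(v)$. Together with $\ip v{v-\mu}>0$ for $\mu\ne v$, this proves (1). For $z\in U$ and $u\in O$,
\[
\ip{\sigma_\alpha z}{\sigma_\alpha u}-c\,\ell(\sigma_\alpha u)\le\ip zu-c\,\ell(u)+c\le\phi(z)+c .
\]
The second inequality is an equality precisely for $u=v$. The first is an equality precisely if $c=0$ or $\alpha\in A(u)$. This proves (2).
\end{proof}

\begin{proposition}\label{asymptotics}
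Let $z_n\to z$ in $\R^N$.
\begin{enumerate}
\item[\rm(1)] Let $c=0$, and assume that $z\in U$ or that $z_n=z$ for all $n$. Then for each $u\in B(z)$,
\[
E_n(nz_n,\lambda)\sim E_n(nz_n,u)\sum_{v\in V(z)}\eps_n^{\ell(v)}a(z,v).
\]
\item[\rm(2)] If $c>0$, then
\[
E_n(nz_n,\lambda)\sim\sum_{v\in V(z)}\eps_n^{\ell(v)}e^{n\ip{z_n}v}a(z,v).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Put $F_\mu:=E_n(nz_n,\mu)$ for $\mu\in O$, and $B:=B(z)$. For large $n$ we have $B(z_n)=B$. The stabilizer of $z_n$ then acts transitively on $B$, so $F_\mu$ has a common value $e_n$ for all $\mu\in B$.

We apply Lemma \ref{kernel-basic} with the multiplicity $k_n$ at the point $nz_n$. Part (4) with $\theta=\eps_n$ gives $\log F_\mu\ge nh(z)-o(n)$, because $c=0$. By part (2), the scalar product with the gradient in part (1) is therefore $nh(z)+o(n)$. Division by $n$ yields
\begin{equation}\label{approx-recursion}
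\bigl(h(z)-\ip z\mu+o(1)\bigr)F_\mu=\eps_n\sum_{\alpha\in R_+}k(\alpha)F_{\sigma_\alpha\mu}.
\end{equation}
Let $d(\mu)$ be the graph distance of $\mu$ from $B$, and let $M_j:=\max\{F_\mu: d(\mu)\ge j\}$, with $\max\emptyset:=0$. For $\mu\notin B$ we have $h(z)-\ip z\mu>0$. So \eqref{approx-recursion} gives $M_j\le C\eps_nM_{j-1}$ for $j\ge1$ and large $n$, with a constant $C$. Hence $M_0=e_n$ for large $n$, and $M_j=O(\eps_n^je_n)$.

We show by induction on $j=d(\mu)$ that
\[
\frac{F_\mu}{\eps_n^{j}e_n}\longrightarrow b(\mu):=\sum_{v\in B,\ \ell(v,\mu)=j}a(z,v,\mu).
\]
All denominators in $b(\mu)$ are positive, as the geodesics involved meet $B$ only in their first point. The case $j=0$ is clear. For $j\ge1$, the terms in \eqref{approx-recursion} with $d(\sigma_\alpha\mu)\ge j$ contribute $O(\eps_n^{j+1}e_n)$. It thus remains to check that
\[
\bigl(h(z)-\ip z\mu\bigr)b(\mu)=\sum_{\alpha\in R_+:\ d(\sigma_\alpha\mu)=j-1}k(\alpha)\,b(\sigma_\alpha\mu).
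\]
By \eqref{recursion}, both sides equal the sum of $k(\alpha)a(z,v,\sigma_\alpha\mu)$ over all $(v,\alpha)\in B\times R_+$ with $\ell(v,\sigma_\alpha\mu)=j-1$. The choice $\mu=\lambda$ now proves (1).

(2) Here $\gamma_n$ is exponentially small. By Lemma \ref{kernel-basic}(1), the functions $G_\mu(t):=t^{\gamma_n}E_n(tz_n,\mu)$ solve
\[
G_\mu'(t)=\ip{z_n}\mu G_\mu(t)+\frac{n\eps_n}t\sum_{\alpha\in R_+}k(\alpha)G_{\sigma_\alpha\mu}(t).
\]
Moreover, $G_\mu(1/n)\to1$ and $G_\lambda(n)\sim E_n(nz_n,\lambda)$. Iterated variation of constants writes $G_\lambda(n)$ as the sum, over $j\ge0$ and $\alpha_1,\dots,\alpha_j\in R_+$, of the positive terms
\begin{equation}\label{dyson}
G_{v_0}(1/n)\,(n\eps_n)^j\int_{1/n<t_1<\dots<t_j<n}\exp\Bigl(\sum_{i=0}^j(t_{i+1}-t_i)\ip{z_n}{v_i}\Bigr)\prod_{i=1}^j\frac{k(\alpha_i)\,dt_i}{t_i},
\end{equation}
where $t_0:=1/n$, $t_{j+1}:=n$, $v_j:=\lambda$, and $v_{i-1}:=\sigma_{\alpha_i}v_i$.

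For large $n$, the terms of order $j$ sum to at most $2e^{n\|z_n\|\|\lambda\|}(2\gamma_n\log n)^j$. So for a sufficiently large fixed $J$, the orders $j>J$ together are exponentially smaller than $e^{n\phi(z)}$. A single term of order $j\le J$ is at most $\exp(n\max_i(\ip z{v_i}-cj)+o(n))$. We have
\[
\ip z{v_i}-cj=\bigl(\ip z{v_i}-c\,\ell(v_i)\bigr)-c\,(j-\ell(v_i))\qquad\text{and}\qquad j-\ell(v_i)\ge i .
\]
So this term is also exponentially smaller than $e^{n\phi(z)}$, unless $v_0\in B(z)$ and $v_0,\dots,v_j$ is a geodesic.

In the remaining case put $s_i:=t_{i+1}-t_i$. The exponent in \eqref{dyson} equals
\[
(n-1/n)\ip{z_n}{v_0}-\sum_{i=1}^js_i\ip{z_n}{v_0-v_i},
\]
where $\ip{z_n}{v_0-v_i}\ge c/2$ for large $n$. After division by $\eps_n^je^{n\ip{z_n}{v_0}}$, the region $t_1<n/2$ contributes $O(e^{-cn/4}(n\log n)^j)$. On its complement $n/t_i\le2$, and $n/t_i\to1$ for fixed $s_1,\dots,s_j$. By dominated convergence, \eqref{dyson} is therefore asymptotic to
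\[
\eps_n^je^{n\ip{z_n}{v_0}}\prod_{i=1}^j\frac{k(\alpha_i)}{\ip z{v_0-v_i}}=e^{n\phi(z)+o(n)}.
\]
Summation over $v_0\in B(z)$ and the geodesics proves (2).
\end{proof}

\begin{corollary}\label{rates-converge}
Locally uniformly for $z\in U$,
\[
q_{n,\alpha}(z):=\eps_nk(\alpha)\frac{E_n(n\sigma_\alpha z,\lambda)}{E_n(nz,\lambda)}\longrightarrow
\begin{cases}\ip\alpha z^2\,r_\alpha(z,v(z))&\text{if }\alpha\in A(v(z)),\\0&\text{otherwise.}\end{cases}
\]
\end{corollary}

\begin{proof}
Let $z_n\to z\in U$ and $v:=v(z)$. If $c=0$ or $\alpha\in A(v)$, then $B(\sigma_\alpha z)=\{\sigma_\alpha v\}$. Proposition \ref{asymptotics} and $E_n(n\sigma_\alpha z_n,\sigma_\alpha v)=E_n(nz_n,v)$ then give
\[
q_{n,\alpha}(z_n)\sim k(\alpha)\,\eps_n^{1+\ell(\sigma_\alpha v)-\ell(v)}\,\frac{a(\sigma_\alpha z,\sigma_\alpha v)}{a(z,v)},
\]
which has the stated limit. Otherwise, $n^{-1}\log q_{n,\alpha}(z_n)\to\phi(\sigma_\alpha z)-\phi(z)-c$, and this is negative by Lemma \ref{geometry}(2).
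\end{proof}

\section{Fluid limits and a central limit theorem for Dunkl processes with drift}

Let $X^n$ be a Dunkl process with drift $\lambda$ and start in $nx$, and let $Z^n$ be as in \eqref{scaling}. Convergence of processes refers to the Skorokhod space $D([0,\infty[,\R^N)$. Our main result is the following.

\begin{theorem}\label{main-fixed}
Let the multiplicity $k>0$ be fixed, and let $x,\lambda\in\R^N$. Let $m$ be the minimum of $\ell(v)$ over all $v\in W\lambda$ which lie in a common closed chamber with $x$, and let $V$ be the set of those among them with $\ell(v)=m$. Then $Z^n$ converges in distribution to a process $Z$ with law
\[
\sum_{v\in V}a(x,v)\,\mathsf P_{x,v}\Big/\sum_{v\in V}a(x,v).
\]
\end{theorem}

The limit has exactly $m$ jumps, and it does not change if $k$ is multiplied by a positive constant. It is deterministic precisely for $m=0$, and then $Z_t=x+t\lambda$. Theorem \ref{main-fixed} is the case $\eps_n=1/n$ of the next result.

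\begin{theorem}\label{main-varying}
Let $x,\lambda\in\R^N$, and let $X^n$ have the multiplicity $k_n=n\eps_nk$, where $k>0$ and $0<\eps_n\to0$. On the set of all $v\in W\lambda$ for which $(x,v)$ is admissible, let $\pi_n$ be the probability distribution with
\[
\pi_n(v)\quad\text{proportional to}\quad\eps_n^{\ell(v)}e^{n\ip xv}a(x,v).
\]
Then for every bounded continuous function $\Phi$ on the Skorokhod space,
\[
\mathbb E\,\Phi(Z^n)-\sum_v\pi_n(v)\int\Phi\,d\mathsf P_{x,v}\longrightarrow0 .
\]
In particular, if $\log\eps_n=o(n)$, then $Z^n$ converges to the process of Theorem \ref{main-fixed}.
\end{theorem}

By \eqref{generator}, the process $Z^n$ has the generator
\[
L_nf=\frac1{2n}\Delta f+\partial_\lambda f+\sum_{\alpha\in R_+}q_{n,\alpha}\,\mathcal D_\alpha f .
\]
We first treat starting points in $U$, where the coefficients converge.

\begin{lemma}\label{interior}
In the setting of Section 4, let $Z^n$ start in $z_n$, where $z_n\to z\in U$. Then the finite-dimensional distributions of $Z^n$ tend to those of $\mathsf P_{z,v(z)}$.
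\end{lemma}

\begin{proof}
Put $v:=v(z)$. Let $\Gamma$ be the finite set of all pairs $(g_jz,g_jv)$, $j\ge0$, which belong to geodesics from $v$ to $\lambda$. For $\omega=(p,u)\in\Gamma$ put $y_\omega(t):=p+tu$ and $\sigma_\alpha\omega:=(\sigma_\alpha p,\sigma_\alpha u)$. By Lemma \ref{geometry}, $B(y_\omega(t))=\{u\}$ for all $t\ge0$. In particular, for each $t$ the points $y_\omega(t)$ are different and lie in $U$. Under $\mathsf P_{z,v}$ we have $Z_t=y_{\omega_t}(t)$ for a time-inhomogeneous Markov chain $(\omega_t)$ on $\Gamma$.

Fix $T>0$ and $\omega_*\in\Gamma$. The probabilities $\psi_\omega(t)$ of passing from $\omega$ at time $t$ to $\omega_*$ at time $T$ solve
\begin{equation}\label{backward}
\psi_\omega'(t)+\sum_{\alpha\in A(u)}r_\alpha(y_\omega(t),u)\bigl(\psi_{\sigma_\alpha\omega}(t)-\psi_\omega(t)\bigr)=0 .
\end{equation}
Let $\eta>0$ be so small that, for each $t\le T$, the closed balls of radius $\eta$ around the points $y_\omega(t)$ are disjoint and contained in $U$. Choose a smooth radial function $\chi$ with $0\le\chi\le1=\chi(0)$ and with support in $\{\|y\|<\eta\}$. Put
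\[
f(t,y):=\sum_{\omega\in\Gamma}\psi_\omega(t)\,\chi(y-y_\omega(t)).
\]
By Corollary \ref{rates-converge} and \eqref{balance}, $(\partial_t+L_n)f(t,y)$ converges, uniformly for $t\le T$ and $\|y-y_\omega(t)\|\le\eta$, to
\begin{multline*}
(\partial_t+\partial_u)f(t,y)+\sum_{\alpha\in A(u)}r_\alpha(y,u)\bigl(f(t,\sigma_\alpha y)-f(t,y)\bigr)\\
=\chi(y-y_\omega(t))\Bigl(\psi_\omega'(t)+\sum_{\alpha\in A(u)}r_\alpha(y,u)\bigl(\psi_{\sigma_\alpha\omega}(t)-\psi_\omega(t)\bigr)\Bigr).
\end{multline*}
By \eqref{backward} and the smoothness of $r_\alpha(\cdot,u)$, this is bounded in absolute value by $C\eta$, with $C$ independent of small $\eta$.

Let $\tau$ be the first time at which $Z^n$ lies in none of the open balls. Then $f(\tau,Z^n_\tau)=0$ if $\tau\le T$. Dynkin's formula gives
\[
P\bigl(\|Z^n_T-y_{\omega_*}(T)\|<\eta\bigr)\ge\mathbb Ef(T\wedge\tau,Z^n_{T\wedge\tau})\ge\psi_{(z,v)}(0)-CT\eta-o(1).
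\]
The left side increases with $\eta$. Its lower limit is thus at least $\psi_{(z,v)}(0)=\mathsf P_{z,v}(Z_T=y_{\omega_*}(T))$ for every $\eta>0$. These bounds sum to $1$ over $\omega_*\in\Gamma$, so $Z^n_T\to Z_T$ in distribution.

This holds for every sequence of starting points with a limit in $U$. Moreover, $Z_T$ lies in $U$ and has velocity $v(Z_T)$. The lemma now follows from the Markov property by induction on the number of times.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main-fixed} and \ref{main-varying}]
By Lemma \ref{variance}, for an arbitrary starting point $z$ of $Z^n$,
\begin{equation}\label{scaled-variance}
\mathbb E\|Z^n_t-z-t\lambda\|^2\le t\bigl(N/n+2\eps_n\gamma+2h(z)-2\ip z\lambda\bigr)\le Ct(1+\|z\|).
\end{equation}
By Doob's inequality, the variables $\sup_{t\le T}\|Z^n_t\|$ are bounded in probability. The strong Markov property and \eqref{scaled-variance} then verify Aldous' criterion \cite[Theorem VI.4.5]{JS}, so $(Z^n)$ is tight. After passing to subsequences we may assume that $\pi_n\to\pi$ and $n^{-1}\log(1/\eps_n)\to c\in[0,\infty]$. It remains to show that the finite-dimensional distributions tend to those of $\mathsf Q:=\sum_v\pi(v)\mathsf P_{x,v}$.

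If $c=\infty$, then $\pi=\delta_\lambda$, and $q_{n,\alpha}(z)\le\eps_nk(\alpha)e^{2n\|z\|\|\lambda\|}\to0$ locally uniformly on $\R^N$. The proof of Lemma \ref{interior} then applies with $U=\R^N$ and $v(z)=\lambda$.

Let $c<\infty$. Then $\pi$ is concentrated on $V(x)$. For $c=0$ we have $V(x)=V$ and $\pi(v)=a(x,v)/\sum_{u\in V}a(x,u)$, so that $\mathsf Q$ is the law in Theorem \ref{main-fixed}. As $x$ need not lie in $U$, we have to determine how $Z^n$ enters $U$. Fix $v\in V(x)$ and $\delta>0$, and put $y_0:=x+\delta v$. Then $y_0\in U$ and $v(y_0)=v$. We claim that for all $\eta>0$,
\begin{equation}\label{entrance}
\liminf_{n\to\infty}P(\|Z^n_\delta-y_0\|<\eta)\ge\beta:=\pi(v)\frac{a(y_0,v)}{a(x,v)} .
\end{equation}

For $c=0$ we compare $Z^n$ with the rescaled process $\tilde Z^n$ which has the same start and the drift $v$. As $h(x)=\ip xv$, the estimate \eqref{scaled-variance} for this drift gives $\tilde Z^n_\delta\to y_0$ in probability. By \eqref{density}, the law of $Z^n_\delta$ has the density
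\[
y\longmapsto\frac{E_n(ny,\lambda)}{E_n(ny,v)}\cdot\frac{E_n(nx,v)}{E_n(nx,\lambda)}
\]
with respect to the law of $\tilde Z^n_\delta$. By Proposition \ref{asymptotics}(1), this density tends to $\beta$ along every sequence $y_n\to y_0$. This proves \eqref{entrance} for $c=0$.

For $c>0$ we consider the Lebesgue density of $\sqrt n(Z^n_\delta-y_0)$ at a regular point $\xi$. With $y:=y_0+\xi/\sqrt n$ it equals
\[
\frac{c_{k_n}w_{k_n}(ny)}{(n\delta)^{\gamma_n}\delta^{N/2}}\,e^{-n\delta\|v\|^2/2-n(\|x\|^2+\|y\|^2)/(2\delta)}\,E_n(ny,x/\delta)\,\frac{E_n(ny,\lambda)}{E_n(nx,\lambda)} .
\]
As $k_n$ is exponentially small, the first fraction tends to $(2\pi\delta)^{-N/2}$. Lemma \ref{kernel-basic}(3), for the orbit of $x/\delta$ and $\theta=n^{-2}$, gives $E_n(ny,x/\delta)\ge(1-o(1))e^{n\ip xy/\delta}$. By Proposition \ref{asymptotics}(2), the last fraction is $(\beta+o(1))e^{n\ip{y-x}v}$. The exponents add up to $-n\|y-x-\delta v\|^2/(2\delta)=-\|\xi\|^2/(2\delta)$. So the lower limit of the density is at least $\beta$ times the density of $N(0,\delta I_N)$, and Fatou's lemma gives \eqref{entrance}.

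Now let $\Phi$ be a continuous function of the positions at finitely many positive times, with $0\le\Phi\le1$, and let $\delta$ be smaller than these times. The points $x+\delta v$ with $v\in V(x)$ are different. By Theorem \ref{def-limit}, $\beta$ is the $\mathsf Q$-probability of starting with velocity $v$ and having no jump in $[0,\delta]$. The Markov property at time $\delta$, Lemma \ref{interior}, and \eqref{entrance} therefore give
\[
\liminf_{n\to\infty}\mathbb E\,\Phi(Z^n)\ge\int\Phi\cdot\mathbf 1_{\{\text{no jump in }[0,\delta]\}}\,d\mathsf Q .
\]
We let $\delta\to0$ and apply the result also to $1-\Phi$. This shows that $\mathbb E\,\Phi(Z^n)\to\int\Phi\,d\mathsf Q$.
\end{proof}

We can now decide when the Brownian law of large numbers holds.

\begin{corollary}\label{lln}
In the setting of Theorem \ref{main-varying}, let $c_*$ be the maximum of $0$ and the numbers $\ip x{v-\lambda}/\ell(v)$ with $v\in O\setminus\{\lambda\}$. Then $Z^n$ tends to the line $x+t\lambda$ in probability if and only if $\eps_ne^{nc_*}\to0$.
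\end{corollary}

\begin{proof}
The convergence is equivalent to $\pi_n(\lambda)\to1$. For admissible $(x,v)$ with $v\ne\lambda$ we have $\pi_n(v)/\pi_n(\lambda)\le a(x,v)(\eps_ne^{nc_*})^{\ell(v)}$, so the condition is sufficient. For $c_*=0$ it always holds. For $c_*>0$, a point $v$ which attains the maximum is admissible by Lemma \ref{geometry}(1) with $c=c_*$, and for this $v$ the inequality is an equality.
\end{proof}

We return to a fixed multiplicity and study the fluctuations around the random limit.

\begin{theorem}\label{clt}
In the setting of Theorem \ref{main-fixed}, fix $t>0$. Let $\zeta_n$ be a point nearest to $Z^n_t$ in the orbit $W(x+tv)$, which is the same for all $v\in V$. Then $(\zeta_n,\sqrt n(Z^n_t-\zeta_n))$ converges in total variation to a pair $(Z_t,G)$. Given $Z_t=\zeta$, the variable $G$ has a density proportional to
\begin{equation}\label{clt-density}
e^{-\|\xi\|^2/(2t)}\prod_{\alpha\in R_+,\ \ip\alpha\zeta=0}|\ip\alpha\xi|^{2k(\alpha)} .
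\end{equation}
In particular, if $x$ or $\lambda$ is regular, then $G$ is $N(0,tI_N)$-distributed and independent of $Z_t$.
\end{theorem}

\begin{proof}
Fix $\zeta$ in the orbit. Then $\zeta=p+tu$, where $p\in Wx$ and $u\in O$ lie in a common closed chamber. As in Lemma \ref{geometry}(1), $u$ is the only maximizer of $\ip\zeta\cdot$ on $O$, and $p$ is the only maximizer on $Wx$. The same holds for all points $y$ of a small ball of radius $2\eta$ around $\zeta$. We apply Lemma \ref{kernel-basic}(2) and (4) with $\theta=1/n$ to the orbits of $\lambda$ and $x/t$. It follows that the convex function
\[
\rho_n(y):=\log E_k(ny,\lambda)+\log E_k(ny,x/t)-n\ip y\zeta/t
\]
is $O(\log n)$, uniformly on this ball. It therefore has a Lipschitz constant $O(\log n)$ on the ball of radius $\eta$.

By \eqref{density}, the density of $Z^n_t$ is proportional to $e^{-n\|y-\zeta\|^2/(2t)+\rho_n(y)}w_k(y)$. Given $\|Z^n_t-\zeta\|<\eta$, the density of $\sqrt n(Z^n_t-\zeta)$ is thus proportional to
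\[
\mathbf 1_{\{\|\xi\|<\eta\sqrt n\}}\exp\Bigl(-\frac{\|\xi\|^2}{2t}+O\Bigl(\frac{\|\xi\|\log n}{\sqrt n}\Bigr)\Bigr)\,w_k\Bigl(\zeta+\frac\xi{\sqrt n}\Bigr).
\]
We cancel the power of $n$ which comes from the roots orthogonal to $\zeta$. The resulting functions tend to a positive multiple of \eqref{clt-density} in $L^1$, by dominated convergence. By Theorem \ref{main-fixed}, $P(\|Z^n_t-\zeta\|<\eta)\to P(Z_t=\zeta)$ for small $\eta$, and these limits sum to $1$. This proves the convergence. Finally, $\zeta$ is regular if $p$ or $u$ is.
\end{proof}

Convergence in the Skorokhod space does not detect very small or very late jumps. For regular data there are none, with probability tending to one.

\begin{theorem}\label{jumps}
Let $k>0$ be fixed, and let $x,\lambda$ be regular. Let $g\in W$ map the chamber of $x$ to that of $\lambda$, and put $v:=g^{-1}\lambda$ and $m:=\operatorname{rank}(g-\mathrm{id})$. With probability tending to $1$, the process $X^n$ has exactly $m$ jumps in $[0,\infty[$. Their roots and their times, divided by $n$, converge in distribution to \eqref{weights}. For $m\ge1$, the time $T_n$ of the last jump satisfies
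\[
\lim_{n\to\infty}P(T_n\le nt)=\frac1{a(x,v)}\sum_{\substack{\text{\rm geodesics}\\ \text{\rm from $v$ to $\lambda$}}}\ \prod_{j=1}^m\frac{k(\alpha_j)}{\ip x{v-v_j}+\|x-g_jx\|^2/(2t)}\qquad(t>0).
\]
\end{theorem}

\begin{proof}
Here $V=\{v\}$, and $\ell(v)$ is the reflection length of $g$, which equals $m$ by Carter's lemma \cite{Ca}. By \eqref{generator} and \cite[Theorem II.2.42]{JS}, all jumps of $X^n$ are reflections, and the jump from $y$ to $\sigma_\alpha y$ has the rate $k(\alpha)E_k(\sigma_\alpha y,\lambda)/(E_k(y,\lambda)\ip\alpha y^2)$.

The limit paths keep a fixed positive distance from the walls. So for each $T$, with probability tending to $1$, all jumps of $Z^n$ in $[0,T]$ are longer than a fixed positive constant. By Theorem \ref{main-fixed}, their number, times, and roots converge in distribution. For large $T$, with probability close to $1$, the limit has made all its jumps before time $T$ and lies in the open chamber of $\lambda$. It thus suffices to show that a Dunkl process $X$ with drift $\lambda$ and start in $ny$ has any jump with probability $O(1/n)$, uniformly for $y$ in a compact subset of this chamber.

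Choose $\delta>0$ with $|\ip\alpha y|\ge3\delta$ and $|\ip\alpha\lambda|\ge3\delta$ for all roots and all these $y$. Let $\tau$ be the first time with $\|X_t-ny-t\lambda\|\ge\delta(n+t)$. Lemma \ref{variance} and Doob's inequality give
\[
P(\tau<\infty)\le\sum_{j\ge0}\frac{(N+2\gamma)\,2^{j+1}n}{(\delta\,2^jn)^2}=O(1/n).
\]
For $t<\tau$, the point $X_t$ lies in the chamber of $\lambda$, and $|\ip\alpha{X_t}|\ge\delta(n+t)$ for all roots. By Lemma \ref{kernel-basic}(1) and (2), the total jump rate is then at most $\gamma\delta^{-2}(n+t)^{-2}$. So the expected number of jumps in $[0,\tau]$ is $O(1/n)$, as required. The last statement is \eqref{last-jump} with $s=0$.
\end{proof}

\section{Examples and remarks}

\begin{example}
Let $N=1$ and $x<0<\lambda$. Then $V=\{-\lambda\}$ and $a(x,-\lambda)=k/(2|x|\lambda)$, which gives \eqref{rank-one}. In the situation of \cite[Example 2.5]{V2}, the variable $X^n_n$ is therefore close in total variation to the mixture
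\[
\frac{\lambda}{|x|+\lambda}\,N\bigl(n(|x|+\lambda),n\bigr)+\frac{|x|}{|x|+\lambda}\,N\bigl(-n(|x|+\lambda),n\bigr).
\]
For multiplicities $k_n=o(n)$, the limit is the line $x+t\lambda$ precisely if $k_n=o(ne^{-2n|x|\lambda})$.
\end{example}

\begin{example}
Let $R=A_2$, $\lambda=(1,0,-1)$, and $x=(0,-1,1)$. Then $V=\{x\}$ and $m=2$. The first jump exchanges the coordinates $(1,2)$, $(1,3)$, or $(2,3)$ with the probabilities $1/6$, $2/3$, $1/6$, and it determines the second reflection. Independently of this choice, the numbers $t_j/(1+t_j)$ are the order statistics of two independent uniform variables on $[0,1]$. For $k=1$, the three integrals in \eqref{weights} are $1/8$, $1/2$, $1/8$, while the three summands in \eqref{def-a} are $1/3$, $1/3$, $1/12$. Both sums equal $3/4$, but the normalization in Theorem \ref{def-limit} does not hold term by term.

For $k_n=e^{-cn}$, the largest values of $\ip xv-c\,\ell(v)$ for $\ell(v)=2,1,0$ are $2-2c$, $1-c$, and $-1$. So the limit has two jumps for $0\le c<1$, one jump for $1<c<2$, and no jump for $c>2$.
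\end{example}

\begin{example}
Let $R=A_3$, $\lambda=(4,3,2,1)$, and $x=(0,0,1,1)$. Then $m=2$, and $V$ consists of $(2,1,4,3)$ and $(1,2,3,4)$, with $a(x,v)=k^2/4$ and $k^2/3$ respectively. The initial velocity takes these values with the probabilities $3/7$ and $4/7$. If $x$ is approached from the open chamber of one of these two points $v$, then the limit laws tend to $\mathsf P_{x,v}$ instead. The limit in Theorem \ref{main-fixed} is therefore not continuous in $x$.
\end{example}

\begin{remark}
A comparison of transition densities shows that $((1-s)Z^n_{s/(1-s)})_{0\le s<1}$ is the bridge of the Dunkl process without drift from $x$ to $\lambda$ of duration $1/n$, observed at the times $s/n$. This is a form of the time inversion property of \cite{GY}. So Theorem \ref{main-fixed} also gives the short-time limits of Dunkl bridges on $[0,1[$. Random short-time limits which are carried by geodesics are known for Brownian bridges on manifolds \cite{Hs} and for random walks on graphs \cite{Le}.
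\end{remark}

\begin{remark}
The condition $\eps_n\to0$ in Theorem \ref{main-varying} cannot be dropped. For $x=\lambda=0$ and $k_n=nk$, the process $\|X^n\|$ is a Bessel process of dimension $N+2n\gamma$. Hence $\|Z^n_t\|^2\to2\gamma t$, whereas $\mathsf P_{0,0}$ is carried by the zero path.
\end{remark}

\end{document}
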